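# A short proof of the connectedness of approximate solution sets for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu, Liu and Huang proved that the ε-weak efficient solutions of a vector equilibrium problem on a compact convex set form a connected set. They assume that the bifunction satisfies a diagonal condition, is cone-concave and scalarly upper semicontinuous in the first variable, is convex-like in the second, and has bounded range. We give a shorter proof, in which one elementary lemma about the interval $[0,1]$ yields both existence and connectedness. The proof does not use the boundedness assumption. For strictly monotone bifunctions, it also gives path connectedness of this set and, if the cone admits a strictly positive continuous functional, of the set of ε-efficient solutions.

**Keywords:** vector equilibrium problem, approximate solution, scalarization, level set method, connectedness

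## 1 Introduction

Given a set $A$ and a real function $\varphi$ on $A\times A$, the equilibrium problem asks for a point $x\in A$ with
$$\varphi(x,y)\ge 0\quad\text{for all } y\in A.$$
Minimization problems, variational inequalities and Nash equilibria can all be written in this form [1]. When the values lie in an ordered vector space, one obtains a vector equilibrium problem (VEP). Its solution set is often nonconvex, and one asks whether it is at least connected.

Lee et al. [2] treated this question for vector variational inequalities, Gong [3] for VEPs, and Gong and Yao [4] for efficient solutions of generalized systems. Chen, Liu, Liu and Huang [5] turned to approximate solutions. Their main result, [5, Theorem 5.1], is the connectedness of the set of ε-weak efficient solutions. Later, Han and Huang [6] studied quasi-equilibrium problems, and Xu and Zhang [7] studied strong solutions.

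The proof in [5] follows the usual scheme of the subject. After scalarization, it has two independent parts. The first solves each scalar problem, using a uniform estimate and a separation argument in $\mathbb R^n$. The second shows that the scalar solution map is upper semicontinuous for the strong topology of the dual space, and then applies a theorem of Warburton [8]. Boundedness of the bifunction is used in the second part.

Here both parts are replaced by one lemma on convex combinations of concave inequalities (Lemma 4.1). Applied to two points of $A$, it gives existence. Applied to two functionals, it gives connectedness. We need no topology on the dual space, no theory of set-valued maps, and no minimax or fixed point theorem. Beyond elementary topology, the only result quoted in the proof is the Hahn–Banach separation theorem, for the scalarization. We obtain [5, Theorem 5.1] without its boundedness hypothesis.

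The ingredients have precedents. The scalarization is that of [3, 5]. The existence statement is a case of the minimax theorem of Kneser [9] and Fan [10]. Proving such statements by connectedness and induction on level sets is the method of Terkelsen [11], Joó [12] and Komiya [13], among others. Lemma 4.1 is an elementary case of the principle on unions of connected sets used by Naccache [14] and Warburton [8]. Hieu [15] recently used a reduction to segments of weights in convex polynomial optimization. Our contribution is the observation that, after this reduction, the connectedness step and the induction step of the existence proof are the same lemma.

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real Hausdorff topological vector spaces, and let $C\subset Y$ be a closed convex pointed cone with nonempty interior. Then $0\notin\operatorname{int}C$ and $C+\operatorname{int}C\subset\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and $\varepsilon\in\mathbb R$. With $Y^*$ the continuous dual of $Y$, put
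$$C'=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\},\qquad C''=\{f\in C': f>0\text{ on }C\setminus\{0\}\}.$$
The set $C'$ is convex. A nonzero linear functional has no local minimum, so if it is nonnegative on $C$, it is positive on $\operatorname{int}C$.

Let $A\subset X$ be nonempty and convex, let $F:A\times A\to Y$, and write
$$G(x,y)=F(x,y)+\varepsilon e.$$

**Definition 2.1.** The sets of *ε-weak efficient*, *ε-efficient* and, for $f\in C'$, *ε-$f$ efficient* solutions are
$$\begin{aligned}
V_{\varepsilon\text{-}W}&=\{x\in A: G(x,y)\notin-\operatorname{int}C\ \text{ for all }y\in A\},\\
V_{\varepsilon}&=\{x\in A: G(x,y)\notin-C\setminus\{0\}\ \text{ for all }y\in A\},\\
V_{\varepsilon\text{-}f}&=\{x\in A: f(G(x,y))\ge0\ \text{ for all }y\in A\}.
\end{aligned}$$

**Definition 2.2.** The map $F$ is *$C$-concave in the first variable* if, for all $x_0,x_1,y\in A$ and $t\in[0,1]$,
$$F((1-t)x_0+tx_1,y)\in(1-t)F(x_0,y)+tF(x_1,y)+C.$$
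It is *convex-like in the second variable* if, for all $y,z\in A$ and $t\in[0,1]$, some $w\in A$ satisfies
$$F(x,w)\in(1-t)F(x,y)+tF(x,z)-C\quad\text{for all }x\in A.$$

Both properties pass from $F$ to $G$.

We use the separation theorem in the following form [16, Theorem 3.4(a)]. If $U,M\subset Y$ are disjoint nonempty convex sets and $U$ is open, then there are $f\in Y^*$ and $r\in\mathbb R$ with $f(u)<r\le f(m)$ for all $u\in U$ and $m\in M$. This does not require local convexity.

## 3 Scalarization

The following lemma is standard [3, 5]. We include its proof.

**Lemma 3.1.** *The set $C'$ is nonempty. If $F$ is convex-like in the second variable, then*
$$V_{\varepsilon\text{-}W}=\bigcup_{f\in C'}V_{\varepsilon\text{-}f}.$$

*Proof.* Let $M$ be a nonempty convex set disjoint from $-\operatorname{int}C$. Separation gives $f\ne0$ and $r$ with
$$-f(c)-\lambda f(e)<r\le f(m)\qquad(c\in C,\ \lambda>0,\ m\in M).$$
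Scaling $c$ shows that $f\ge0$ on $C$, and hence $f(e)>0$. Taking $c=0$ and $\lambda\to0$ shows that $r\ge0$. Thus $f/f(e)$ belongs to $C'$ and is nonnegative on $M$.

The choice $M=\{0\}$ gives $C'\neq\varnothing$. For $x\in V_{\varepsilon\text{-}W}$, choose $M=G(x,A)+C$. This set is convex because $G$ is convex-like, and it misses $-\operatorname{int}C$ because $G(x,A)$ does. So $x\in V_{\varepsilon\text{-}f}$ for some $f\in C'$. The reverse inclusion holds because every $f\in C'$ is negative on $-\operatorname{int}C$. ∎

## 4 Existence of solutions

We first prove the lemma that will be used twice.

**Lemma 4.1.** *Let $K\subset X$ be compact and convex. Let $u_i,v_i:K\to\mathbb R$ be concave and upper semicontinuous, for $i$ in an arbitrary index set $I$. Suppose that*
$$K_t=\{x\in K:(1-t)u_i(x)+tv_i(x)\ge0\ \text{ for all }i\in I\}$$
*is nonempty for every $t\in[0,1]$. Then $Z=\{(t,x)\in[0,1]\times K:x\in K_t\}$ is compact, and $S=\bigcup_{t\in[0,1]}K_t$ is connected.*

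*Proof.* If $(t,x)\in[0,1]\times K$ is not in $Z$, there are an index $i$ and numbers $a>u_i(x)$, $b>v_i(x)$ with $(1-t)a+tb<0$. Then
$$\{s\in[0,1]:(1-s)a+sb<0\}\times\{x'\in K:u_i(x')<a,\ v_i(x')<b\}$$
is a neighborhood of $(t,x)$ that misses $Z$. So $Z$ is closed in $[0,1]\times K$, and hence compact.

Suppose that $S$ is the union of two disjoint nonempty relatively closed sets $P$ and $Q$. The sets $\{(t,x)\in Z:x\in P\}$ and $\{(t,x)\in Z:x\in Q\}$ are closed in $Z$, so their projections to $[0,1]$ are compact and nonempty. Each $K_t$ is nonempty and convex, hence connected, so it meets exactly one of $P$ and $Q$. The two projections therefore partition $[0,1]$, which is impossible. ∎

**Theorem 4.1.** *Let $A$ be nonempty, compact and convex, and suppose that:*

(i) *$F(x,x)\in C-\varepsilon e$ for every $x\in A$;*

(ii) *$F$ is $C$-concave in the first variable and convex-like in the second;*

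(iii) *$x\mapsto f(F(x,y))$ is upper semicontinuous on $A$ for every $f\in C'$ and $y\in A$.*

*Then $V_{\varepsilon\text{-}f}\ne\varnothing$ for every $f\in C'$.*

*Proof.* Put $u_y(x)=f(G(x,y))$ and $L_y=\{x\in A:u_y(x)\ge0\}$. Each $u_y$ is concave and upper semicontinuous, so each $L_y$ is compact and convex.

We claim that if a compact convex set $K\subset A$ meets every $L_y$, then it meets every $L_y\cap L_z$. Fix $y,z\in A$ and let
$$K_t=\{x\in K:(1-t)u_y(x)+tu_z(x)\ge0\},\qquad t\in[0,1].$$
For each $t$, condition (ii) gives $w\in A$ with $u_w\le(1-t)u_y+tu_z$, so $K_t\supset K\cap L_w\ne\varnothing$. By Lemma 4.1, $\bigcup_tK_t$ is connected. This union equals $K_0\cup K_1$, because a convex combination of two negative numbers is negative. Hence the nonempty closed sets $K_0=K\cap L_y$ and $K_1=K\cap L_z$ intersect, as claimed.

By (i), $y\in L_y$, so $A$ meets every $L_y$. Applying the claim successively to $A$, $L_{y_1}$, $L_{y_1}\cap L_{y_2},\dots$ shows that all finite intersections of the sets $L_y$ are nonempty. By compactness, $V_{\varepsilon\text{-}f}=\bigcap_{y\in A}L_y$ is nonempty. ∎

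## 5 Connectedness of the solution sets

The main theorem follows from a second application of Lemma 4.1.

**Theorem 5.1.** *Let $A$ be nonempty, compact and convex, and let $F$ satisfy* (i)–(iii). *Then $V_{\varepsilon\text{-}W}$ is nonempty and connected.*

*Proof.* Fix $g\in C'$. Given $f\in C'$, apply Lemma 4.1 with
$$K=I=A,\qquad u_y=f(G(\cdot,y)),\qquad v_y=g(G(\cdot,y)).$$
Here $K_t=V_{\varepsilon\text{-}f_t}$ with $f_t=(1-t)f+tg\in C'$, and this set is nonempty by Theorem 4.1. So $S_f=\bigcup_{t\in[0,1]}V_{\varepsilon\text{-}f_t}$ is connected. All the sets $S_f$ contain the nonempty set $V_{\varepsilon\text{-}g}$, so their union is nonempty and connected. By Lemma 3.1, this union is $V_{\varepsilon\text{-}W}$. ∎

**Remark 5.1.** Theorem 5.1 of [5] has the further hypothesis that $F(A\times A)$ is bounded. The next example shows that this does not follow from (i)–(iii).

**Example 5.1.** Take $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $\varepsilon=0$ and $A=\{x:x_1^4\le x_2\le1\}$. The function $h(x)=x_1^2/x_2$, with $h(0)=0$, is convex, lower semicontinuous and unbounded on $A$. Hence
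$$F(x,y)=(h(y)-h(x),\ x_1-y_1)$$
is unbounded and satisfies (i)–(iii). Here $V_{\varepsilon\text{-}W}=(\{0\}\times[0,1])\cup([0,1]\times\{1\})$, which is connected but not convex.

**Remark 5.2.** The statement in [5] introduces $f\in C'$ without a quantifier, and its proof uses (iii) for every $f\in C'$, as we do. A single $f$ would not suffice.

To see this, keep $X,Y,C,e,\varepsilon$ as in Example 5.1. Let $A$ be the closed unit disc and $p=(1,1)/\sqrt2$. Put $h(x)=x$ for $x\ne p$, $h(p)=(p_1,-2)$, and $F(x,y)=h(x)-h(y)$. Since $p$ is an extreme point, both coordinates of $h$ are concave. Thus $F$ is bounded, (i) and (ii) hold, and (iii) holds for the first coordinate functional.

The set $V_{\varepsilon\text{-}W}$ contains $(1,0)$ and $(0,1)$. The choice $y=(1,0)$ excludes $p$, and $y=(s',s')$ with $s<s'<1/\sqrt2$ excludes any other point $(s,s)\in A$. So $V_{\varepsilon\text{-}W}$ misses the diagonal and is disconnected.

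The same argument gives the two supplementary results of [5], its Theorems 5.2 and 5.3, the latter under a necessary proviso on the cone.

**Definition 5.1** [5]. The map $F$ is *ε-$C$ strictly monotone* if $F(x,y)+F(y,x)\in-\operatorname{int}C-2\varepsilon e$ for all distinct $x,y\in A$.

**Theorem 5.2.** *Assume the hypotheses of Theorem 5.1, and let $F$ be ε-$C$ strictly monotone. Then $V_{\varepsilon\text{-}W}$ is path connected. If also $C''\ne\varnothing$, then $V_\varepsilon$ is nonempty and path connected.*

*Proof.* Let $f\in C'$. Distinct points $x,y\in V_{\varepsilon\text{-}f}$ would give $f(G(x,y)+G(y,x))\ge0$, contrary to strict monotonicity. So $V_{\varepsilon\text{-}f}$ consists of one point $x_f$. In the proof of Theorem 5.1, the compact set $Z$ of Lemma 4.1 is now the graph of $t\mapsto x_{f_t}$. The projection $Z\to[0,1]$ is a continuous bijection, hence a homeomorphism. Thus $t\mapsto x_{f_t}$ is a path from $x_f$ to $x_g$, and Lemma 3.1 gives the first assertion.

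For the second, choose $g\in C''$. The definitions give $V_\varepsilon\subset V_{\varepsilon\text{-}W}$, and $x_k\in V_\varepsilon$ for every $k\in C''$. Any point of $V_\varepsilon$ is therefore some $x_f$ with $f\in C'$. Since $f_t\in C''$ for $0<t\le1$, the path from this point to $x_g$ stays in $V_\varepsilon$. ∎

**Remark 5.3.** Theorem 5.3 of [5] asserts that $V_\varepsilon$ is connected. Its proof perturbs $f$ by an element of $C''$, an idea we have borrowed, but its statement omits the assumption $C''\neq\varnothing$. The last example shows that this assumption cannot be dropped.

**Example 5.2.** Let $\Gamma$ be uncountable, and let $\delta_\gamma$ be the unit vectors of $\ell^2(\Gamma)$. Every $z\in\ell^2(\Gamma)$ has countable support, and so has a zero coordinate. Let $X$ be the Hilbert space $\mathbb R\times\ell^2(\Gamma)$ with its weak topology, and put
$$A=\{(s,z):|s|+\|z\|\le1\},\qquad B=\{(\pm2,\delta_\gamma):\gamma\in\Gamma\}.$$
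Take $Y=\ell^\infty(B)$ with its nonnegative cone $C$, $e\equiv1$, $\varepsilon=0$ and
$$F(x,y)(b)=\langle x-b,\ y-x\rangle,\qquad b\in B.$$

The set $A$ is compact and convex. The map $F$ is bounded, vanishes on the diagonal, is affine in $y$, and is $C$-concave and norm continuous in $x$. Norm continuous concave functions are weakly upper semicontinuous, so (i)–(iii) hold. Moreover, $F(x,y)+F(y,x)=-\|x-y\|^2e$, so $F$ is strictly monotone.

Let $x=(1,0)$ and $y=(s,z)\in A\setminus\{x\}$. Choosing $\gamma$ with $z_\gamma=0$ gives $F(x,y)(2,\delta_\gamma)=1-s>0$. Hence $(1,0)\in V_\varepsilon$, and by symmetry $(-1,0)\in V_\varepsilon$.

Now let $x=(0,z)\in A$. For $y=(0,z')$, the coordinates of $F(x,y)$ are $\langle z-\delta_\beta,z'-z\rangle$, $\beta\in\Gamma$.

- If $\|z\|=1$, take $z'=0$. The coordinates are $z_\beta-1\le0$, and some equal $-1$.
- If $\|z\|<1$, take $z'=z+(1-\|z\|)\delta_\gamma$, where $z_\gamma=0$. The coordinates are negative for $\beta=\gamma$ and zero otherwise.

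In both cases $y\in A$ and $F(x,y)\in-C\setminus\{0\}$. Thus $V_\varepsilon$ misses the closed hyperplane $s=0$ and has points on both sides of it, so it is disconnected.
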